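\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\tp{\intercal}
\def\clG{{\mathcal G}}
\def\clF{{\mathcal F}}
\def\RL{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\BBE{{\mathbb E}}
\def\BBP{{\mathbb P}}
\newcommand{\Xn}{{\mathbf{X}^n}}

\title{Bayesian causal discovery with unit weights:\\ Sharp sample thresholds and fast recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the binary linear causal model, every edge of a directed acyclic graph (DAG) on $d$ nodes has weight one, and the noise is Gaussian with a known common variance. For fixed $d$ and a uniform prior, Lungu, Shaska, Kontoyiannis and Mitra proved that the posterior error after $n$ samples is $e^{-n/2+o(n)}$, whatever the true DAG. We determine how far this extends as $d\to\infty$. The formula holds uniformly over all DAGs, in probability, above the sharp threshold $n=2d/\log_2d$. Below that threshold, no prior and no estimator recovers all DAGs. For any true DAG with $r$ sources, the uniform-prior posterior needs $\max\{8\ln d,\,2r/\log_2(r+1)\}$ samples to first order, and an explicit DAG attains this bound for each $r$. Thus maximal DAGs need $8\ln d$ samples, while the posterior overfits the empty DAG until $2d/\log_2d$, although their error exponents are equal. A uniformly random DAG also has threshold $8\ln d$. Just above it, we give an algorithm that recovers this dense graph exactly, with high probability, in $d^{2+o(1)}$ operations on real numbers.
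\end{abstract}

\section{Introduction}

Causal discovery asks for the directed acyclic graph (DAG) behind a set of observations. For linear structural equations with Gaussian noise of equal variances, this graph is identifiable~\cite{PB}, so one may ask how quickly a Bayesian posterior finds it. Lungu, Shaska, Kontoyiannis and Mitra~\cite{LSKM} studied this question for a uniform prior on DAGs with a fixed number $d$ of nodes. With Gaussian priors on the edge weights, they found a dichotomy. The posterior error is exponentially small in the sample size $n$ when the true DAG is {\em maximal}, meaning that no edge can be added to it, and it is at least of order $1/\sqrt n$ otherwise. In their {\em binary} model, where all weights equal one, the dichotomy disappears. For every true DAG $G$,
\begin{equation}
1-\pi(G|\Xn)=\exp\Big\{-\frac n2+O\big(\sqrt{n\log\log n}\big)\Big\}\quad\mbox{a.s.}
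\label{eq:source}
\end{equation}
Their explanation is that fixed weights leave no room for overfitting. Since the exponent in~\eqref{eq:source} depends on neither $G$ nor $d$, one might hope for a version that is uniform in both.

Existing results do not settle this. Later Bayesian work treats non-Gaussian noise~\cite{CNB} and interventions~\cite{LDWK}, and the high-dimensional consistency theorems of~\cite{CKG,CCZ} assume sparsity. The sample bounds of~\cite{GH,CDW,GTA,DKY} also grow with the degree. For in-degree at most $\Delta$, Gao, Tai and Aragam~\cite{GTA} obtain the order $\Delta\log(d/\Delta)$ when the covariance spectrum is bounded and the weights are bounded away from zero. Daskalakis, Kandiros and Yao~\cite{DKY} replace the spectral assumption by a factor which, for unit weights, is one plus the maximum out-degree. These two papers allow unknown real weights, which makes their problem harder than ours. But a typical draw from the uniform prior has $\Delta$ of order $d$, and their guarantees then call for at least order $d$ samples and exponential time.

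For the binary model with $d\to\infty$, we prove the following. Logarithms without a subscript are natural, and all thresholds are stated to first order.

{\bf (i)} If the true DAG has $r$ sources (nodes without parents), then its posterior probability under the uniform prior tends to zero below
\begin{equation}
N(d,r):=\max\Big\{8\log d,\ \frac{2r}{\log_2(r+1)}\Big\}
\label{eq:N}
\end{equation}
samples (Theorem~\ref{thm:lower}).

{\bf (ii)} Above $2d/\log_2d$ samples, the exponent in~\eqref{eq:source} is valid uniformly over all DAGs, in probability (Theorem~\ref{thm:uniform}). No prior or estimator recovers all DAGs with fewer samples (Corollary~\ref{cor:est}).

{\bf (iii)} For each $r$, an explicit DAG with $r$ sources has threshold exactly $N(d,r)$ (Theorem~\ref{thm:split}). In particular, the threshold is $8\log d$ for maximal DAGs and $2d/\log_2d$ for the empty DAG.

{\bf (iv)} If the true DAG is drawn from the uniform prior, then the threshold for exact recovery is $8\log d$. It is attained by an algorithm that is not given the causal order and uses $d^{2+o(1)}$ operations on real numbers (Theorem~\ref{thm:alg}). This is nearly linear in the number of edges.

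By~{\bf (iii)}, the dichotomy of~\cite{LSKM} is present in the binary model after all, as an exponential gap in sample size. Every competitor of the empty DAG has too many edges, so the failure there is overfitting. It needs no small weights. A node has exponentially many possible parent sets, and with few samples some large ones fit by chance. In a maximal DAG, the variables have such different scales that almost all wrong parent sets fit very badly.

Several ingredients have precedents. The quantity $2r/\log_2r$ is the Erd\H{o}s--R\'enyi coin-weighing bound~\cite{ER}. Thresholds of this entropy-over-capacity form are known for a single regression with binary coefficients and independent Gaussian covariates~\cite{GZ17,RXZ}, and our volume argument is of that type. Here, however, the covariates are generated by the unknown graph, and their order is unknown too. The integrality of the residual coefficients, and the device of changing an edge that leaves a source, come from~\cite[Lemma~2]{LSKM}. Our algorithm places nodes from the sources down, as in~\cite{CDW}, and searches for parents by a pruned tree search in the spirit of sequential and sphere decoding~\cite{Fano,FP}. Its analysis uses the layer structure of a random DAG~\cite{McKay,SS} and the small-ball inequalities of~\cite{Erdos,RV}. Lattice reduction is another way to recover integer coefficients from few samples, for independent covariates and very small noise~\cite{GZ18}. That growing variances can reveal the causal order of simulated DAGs was noted in~\cite{RSW}.

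We do not find the threshold of every individual DAG, and we claim no fast algorithm at the worst-case threshold. The variables can be exponentially large in $d$, and, as in~\cite{LSKM}, they are assumed to be observed without rounding.

\section{The setting}

\subsection{The binary linear causal model}

Let $\clG_d$ be the set of adjacency matrices of DAGs on $[d]=\{1,\ldots,d\}$, where $S_{ji}=1$ means that $i$ is a parent of $j$. We write $S_j$ for the $j$th row of $S$ and $e_j$ for the $j$th unit row vector. The data $\Xn=(X_1,\ldots,X_n)$, $n\geq1$, are independent samples from
$$X=GX+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $G\in\clG_d$ is the true DAG. The variance is known, and we rescale so that $\sigma=1$.

It is convenient to group the data by node. Let $Y_j\in\RL^n$ hold the $n$ observations of node $j$, and let $Z_j\in\RL^n$ hold its noise terms. Then $Z_1,\ldots,Z_d$ are independent $N(0,I)$ vectors, and
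$$Y_j=\sum_iG_{ji}Y_i+Z_j.$$
For a coefficient vector $u$, put $Z(u)=\sum_iu_iZ_i$, so that $Z(u)\sim N(0,\|u\|^2I)$. All norms are Euclidean. For $T\leq d$, we identify $\ZZ^T$ with the vectors in $\ZZ^d$ supported on $[T]$.

Limits are taken as $d\to\infty$, and `w.h.p.' means with probability tending to one. The sample size $n$, the graph $G$ and the number $r$ may depend on $d$ in any way that satisfies the stated hypotheses. Hence each conclusion holds uniformly under those hypotheses. Throughout, $\eta\in(0,1)$ is an arbitrary fixed constant.

\subsection{The posterior}

Under the uniform prior $\pi$ on $\clG_d$, the posterior is
$$\pi(S|\Xn)\propto\exp\Big\{-\frac12\sum_{j=1}^d\Big\|Y_j-\sum_iS_{ji}Y_i\Big\|^2\Big\}.$$
Let $M=M(S)=(I-S)(I-G)^{-1}$. Since $S$ and $G$ are nilpotent, $M$ is an invertible integer matrix. The $j$th residual above equals $Z(M_j)$, so
\begin{equation}
\Lambda(S):=\frac{\pi(S|\Xn)}{\pi(G|\Xn)}
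=\exp\Big\{\frac12\sum_{j=1}^d\big(\|Z_j\|^2-\|Z(M_j)\|^2\big)\Big\},
\qquad
\frac1{\pi(G|\Xn)}=\sum_{S\in\clG_d}\Lambda(S).
\label{eq:ratio}
\end{equation}

The following standard inequality links posteriors to estimators, which may be randomized.

\begin{lemma}
\label{lem:bayes}
If $G$ is drawn from a prior $\mu$ on $\clG_d$, then every estimator $\hat G$ satisfies $\BBP(\hat G=G)^2\leq\BBE[\mu(G|\Xn)]$.
\end{lemma}

\noindent{\sc Proof.}
We have $\BBP(\hat G=G)\leq\BBE[\max_S\mu(S|\Xn)]$. By Jensen's inequality, the square of the right side is at most $\BBE[\sum_S\mu(S|\Xn)^2]$, which equals $\BBE[\mu(G|\Xn)]$.
\qed

\section{Posterior concentration: Lower bounds}

Our first result applies to every true DAG. The first term in~\eqref{eq:N} comes from errors in a single edge, and the second from errors in a single parent set.

\begin{theorem}[Lower bound for every DAG]
\label{thm:lower}
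If $G\in\clG_d$ has $r$ sources and $n\leq(1-\eta)N(d,r)$, then $\pi(G|\Xn)\to0$ in probability.
\end{theorem}

\noindent{\sc Proof.}
By passing to subsequences, we may assume that the same term attains the maximum in~\eqref{eq:N} for all $d$.

Suppose first that $N(d,r)=8\log d$. Fix a source $s$. For $j\neq s$, let $S^{(j)}$ be $G$ with the edge $s\to j$ added if it is absent, and removed if it is present. This is a DAG, because $s$ has no parents. Since $Y_s=Z_s$,
\begin{equation}
\log\Lambda(S^{(j)})=\pm\langle Z_j,Z_s\rangle-\tfrac12\|Z_s\|^2,
\label{eq:toggle}
\end{equation}
with a nonrandom sign. Conditioning on $Z_s$, we see that
$$\max_{j\neq s}\log\Lambda(S^{(j)})=\|Z_s\|\big(\gamma^*-\tfrac12\|Z_s\|\big),$$
where $\gamma^*$ is the maximum of $d-1$ independent standard normal variables. Now $\gamma^*=(1+o_P(1))\sqrt{2\log d}$, whereas
$$\tfrac12\|Z_s\|\leq\tfrac12\sqrt n+O_P(1)\leq\sqrt{2(1-\eta)\log d}+O_P(1).$$
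Also $1/\|Z_s\|=O_P(1)$. So the maximum tends to infinity in probability, and~\eqref{eq:ratio} gives the claim.

Suppose next that $N(d,r)=2r/\log_2(r+1)$, which forces $r\to\infty$. Fix a source $j$, and let $U$ be the set of the other $r-1$ sources. For $g\in\{0,1\}^U$, let $G^g$ be $G$ with the edges $i\to j$ added for all $i$ with $g_i=1$. Each $G^g$ is a DAG. With $\phi$ the $N(0,I)$ density on $\RL^n$, put
$$p_g(y)=\phi\Big(y-\sum_{i\in U}g_iY_i\Big),\qquad
\rho_g=\frac{p_g(Y_j)}{\sum_{g'}p_{g'}(Y_j)}.$$
Then $\rho_g$ is the posterior probability of $G^g$ under the uniform prior on this family, and $\pi(G|\Xn)\leq\rho_0$.

Write $\BBE_g$ for expectation when the true DAG is $G^g$. In that case,
$$\frac1{\rho_g}=\sum_{g'}\frac{\phi\big(Z_j+\sum_{i\in U}(g_i-g_i')Z_i\big)}{\phi(Z_j)}.$$
Replacing $Z_i$ by $-Z_i$ whenever $g_i=1$ turns this into the same expression for $g=0$. Hence $\BBE_g[\rho_g]$ does not depend on $g$.

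Let $B$ be the ball $\{y\in\RL^n:\|y\|^2\leq nr\log r\}$. Its volume is at most $(2\pi er\log r)^{n/2}$. Since $\BBE_g\|Y_j\|^2\leq nr$, the probability that $Y_j\notin B$ is at most $1/\log r$. The law of $(Y_i)_{i\in U}$ is the same for all $g$, and given these vectors, $Y_j$ has density $p_g\leq(2\pi)^{-n/2}$. Therefore
\begin{equation}
\BBE_0[\rho_0]=2^{1-r}\sum_g\BBE_g[\rho_g]
\leq\frac1{\log r}+2^{1-r}\,\BBE\int_B\frac{\sum_gp_g(y)^2}{\sum_gp_g(y)}\,dy
\leq\frac1{\log r}+2^{1-r}(er\log r)^{n/2}.
\label{eq:volume}
\end{equation}
By the assumption on $n$, the last term is at most $2^{-(\eta-o(1))r}$.
\qed

\smallskip

Another prior could of course favor any one graph. The next result shows that neither constant can be improved by a change of method.

\begin{corollary}
\label{cor:est}
Let $\hat G$ be any estimator.

(a) If $G$ is uniform on $\clG_d$ and $n\leq(1-\eta)8\log d$, then $\BBP(\hat G=G)\to0$.

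(b) If $n\leq(1-\eta)2d/\log_2d$, then $\min_{G\in\clG_d}\BBP_G(\hat G=G)\to0$. Likewise, $\min_{G\in\clG_d}\BBE_G[\mu(G|\Xn)]\to0$ for any choice of priors $\mu$.
\end{corollary}

\noindent{\sc Proof.}
In~(a), Theorem~\ref{thm:lower} applies uniformly in $G$, so $\BBE[\pi(G|\Xn)]\to0$ and we use Lemma~\ref{lem:bayes}. For~(b), take the family $\{G^g\}$ built from the empty DAG, for which $r=d$. Apply Lemma~\ref{lem:bayes} to the uniform prior on this family, and use~\eqref{eq:volume}. The last claim is the case where $\hat G$ is drawn from $\mu(\cdot|\Xn)$.
\qed

\section{Posterior concentration: Matching upper bounds}

\subsection{All DAGs}

As soon as the obstruction in Corollary~\ref{cor:est}(b) is passed, the full exponent of~\eqref{eq:source} holds for every DAG.

\begin{theorem}[Uniform concentration]
\label{thm:uniform}
If $n\geq(1+\eta)2d/\log_2d$, then, for any $G\in\clG_d$,
$$1-\pi(G|\Xn)=\exp\Big\{-\frac n2+o_P(n)\Big\}.$$
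\end{theorem}

The proof rests on two lemmas, both proved in Appendix~\ref{app:sums}. The first shows that, to exponential order, a large set of integer vectors contributes no more than a single short one.

\begin{lemma}
\label{lem:sum}
Fix $\theta,\delta>0$ and $k\in\{1,2\}$. Suppose that $T\leq d$, $T\to\infty$ and $n\geq(1+\eta)2T/\log_2T$. Let $V\subset\ZZ^T$ be a nonrandom set of at most $2^{T+n}$ vectors, each with $\|v\|^2\geq k$. Then, w.h.p.,
$$\sum_{v\in V}e^{-\theta\|Z(v)\|^2}\leq e^{-(\theta k-\delta)n}.$$
In particular, taking $\theta=1$, w.h.p.\ $\|Z(v)\|^2\geq(k-\delta)n$ for all $v\in V$.
\end{lemma}

The second lemma deals with the unknown causal order. Let $F(S)=\{j:\|M_j\|^2\geq2\}$.

\begin{lemma}
\label{lem:rows}
If $F(S)=\emptyset$, then $S=G$. For any set $F\subset[d]$ and any prescribed rows $(M_j)_{j\in F}$, at most $d^{|F|}$ graphs $S\in\clG_d$ have $F(S)=F$ and these rows.
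\end{lemma}

\noindent{\sc Proof of Theorem~\ref{thm:uniform}.}
Let $\Omega=\sum_{S\neq G}\Lambda(S)$, so that $1-\pi(G|\Xn)=\Omega/(1+\Omega)$. A single graph as in~\eqref{eq:toggle} gives $\log\Omega\geq-n/2-O_P(\sqrt n)$.

For the upper bound, let $V$ consist of those vectors $(e_j-g)(I-G)^{-1}$, with $j\in[d]$ and $g\in\{0,1\}^d$, whose squared norm is at least $2$. Then $|V|\leq d2^d\leq2^{d+n}$. Put $\zeta=\max_i\|Z_i\|$.

The rows of $M$ outside $F(S)$ are signed unit vectors. They lie along distinct axes, because $M$ is invertible. In~\eqref{eq:ratio} they therefore cancel $d-|F(S)|$ distinct terms $\|Z_i\|^2$, which leaves
$$\Lambda(S)\leq\prod_{j\in F(S)}\exp\Big\{\frac12\zeta^2-\frac12\|Z(M_j)\|^2\Big\}.$$
Summing over $S\neq G$ with the help of Lemma~\ref{lem:rows} gives
$$\Omega\leq\sum_{F\neq\emptyset}b^{|F|}=(1+b)^d-1,
\qquad\mbox{where}\quad b:=d\,e^{\zeta^2/2}\sum_{v\in V}e^{-\|Z(v)\|^2/2}.$$
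Since $\log d=o(n)$, the chi-squared tail bound gives $\zeta^2=n+o_P(n)$. By Lemma~\ref{lem:sum} with $T=d$, $k=2$ and $\theta=1/2$, we get $b\leq\exp\{-n/2+o_P(n)\}$. Hence $db\to0$ in probability, and w.h.p.\ $\Omega\leq2db\leq\exp\{-n/2+o_P(n)\}$.
\qed

\subsection{From the maximal DAG to the empty DAG}

For $1\leq r\leq d$, let $K_{d,r}$ be the DAG that contains $i\to j$ exactly when $i<j$ and $j>r$. It has $r$ sources. The graph $K_{d,d}$ is empty, and every maximal DAG is a relabeling of $K_{d,1}$. This family attains the bound of Theorem~\ref{thm:lower} over its entire range.

\begin{theorem}[Sharpness for every number of sources]
\label{thm:split}
If $G=K_{d,r}$ and $n\geq(1+\eta)N(d,r)$, then $\pi(G|\Xn)\to1$ in probability.
\end{theorem}

The constant $8$ enters through the next lemma, proved in Appendix~\ref{app:sums}. It controls wrong choices of parents among the first $T$ nodes.

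\begin{lemma}
\label{lem:local}
Under the assumptions of Lemma~\ref{lem:sum} with $k=1$, suppose also that $n\geq(1+\eta)8\log d$. Then, in probability,
$$\sum_{T<j\leq d}\ \sum_{v\in V}a_{j,v}\to0,\qquad\mbox{where}\quad
a_{j,v}:=\exp\Big\{\frac12\|Z_j\|^2-\frac12\|Z_j+Z(v)\|^2\Big\}.$$
\end{lemma}

\noindent{\sc Proof of Theorem~\ref{thm:split}.}
Let $T=\min\{d,r+n\}$, so that $T\to\infty$. The function $x/\log_2(x+1)$ is increasing and subadditive, so
$$\frac{2T}{\log_2(T+1)}\leq\frac{2r}{\log_2(r+1)}+\frac{2n}{\log_2(n+1)}\leq\frac n{1+\eta}+o(n).$$
Thus $n\geq(1+\eta/2)2T/\log_2T$ for large $d$. If $T=d$, Theorem~\ref{thm:uniform} applies. So assume that $T=r+n<d$. We split the sum in~\eqref{eq:ratio} into two parts.

First consider the graphs $S$ that agree with $G$ in all columns $s>T$. The first $T$ rows of such an $S$ form a DAG on $[T]$. For $j>T$, we have $M_j=e_j+v$ with $v=(G_j-S_j)(I-G)^{-1}$. Here $G_j-S_j\in\{0,1\}^T$ and $(I-G)^{-1}$ is lower triangular. Hence $v$ is either zero or belongs to a fixed set $V\subset\ZZ^T\setminus\{0\}$ with $|V|<2^T$. The sum of $\Lambda(S)$ over these graphs is at most
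$$\frac1{\pi_T}\prod_{j>T}\Big(1+\sum_{v\in V}a_{j,v}\Big),$$
where $\pi_T$ is the posterior probability of $K_{T,r}$ in $\clG_T$ given $Y_1,\ldots,Y_T$. By Theorem~\ref{thm:uniform} and Lemma~\ref{lem:local}, with $\eta/2$ in place of $\eta$, this bound tends to $1$ in probability.

It remains to show that the other graphs contribute $o_P(1)$. Let $\Sigma_t=Y_1+\cdots+Y_t$. For $t>r$ we have $Y_t=\Sigma_{t-1}+Z_t$ and $\Sigma_t=2\Sigma_{t-1}+Z_t$. Setting $W=\Sigma_r+\sum_{l>r}2^{r-l}Z_l$, we obtain
$$\Sigma_t=2^{t-r}W-\sum_{l>t}2^{t-l}Z_l,\qquad r\leq t\leq d.$$
With $\zeta=\max_i\|Z_i\|$, it follows that $\|Y_t-2^{t-r-1}W\|\leq2\zeta$ for $t>r$, while $\|Y_t\|\leq\zeta$ for $t\leq r$. So the residual $Z(M_j)$ is within distance $2d\zeta$ of $\alpha_jW$, where
$$\alpha_j=\sum_{t>r}(e_j-S_j)_t\,2^{t-r-1}.$$

Suppose that $S_j$ and $G_j$ differ in some column beyond $T$. If $S_{js}=1$ for some $s>\max\{j,T\}$, then $\alpha_j\leq-2^{s-r-1}+2^{s-r-2}$. Otherwise $S_{js}=0$ for some $T<s<j$, and $S_j$ has no ones beyond $j$, so $\alpha_j\geq2^{s-r-1}$. In both cases $|\alpha_j|\geq2^{n-1}$.

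The coordinates of $W$ are independent centered normal variables with variance at least one, and $d\leq e^{n/8}$. Hence, w.h.p., $\|W\|\geq\sqrt n/2$ and $\zeta\leq2\sqrt n$. On this event, for large $d$, each remaining graph has a residual of norm at least $\sqrt n(2^{n-2}-4d)\geq2^n$. Together these graphs contribute at most $2^{d^2}\exp\{2dn-4^n/2\}$. This tends to zero, because $n<d$ and $4^n\geq d^{11}$.
\qed

\section{Fast recovery of a random DAG}

We now show that almost all DAGs have the smallest threshold that Theorem~\ref{thm:lower} permits, and that it can be reached without computing the posterior.

\subsection{The algorithm}

The algorithm keeps a list of placed nodes, which is initially empty. We refer to these nodes by their positions $1,\ldots,q$ in the list. For $0\leq t\leq q$, let
$$\Gamma_t=I+\sum_{i\leq t}Y_iY_i^\tp\in\RL^{n\times n},\qquad c_t=\frac12\sum_{i\leq t}Y_i.$$
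For an unplaced node $j$, a {\em candidate at level $t$} is a binary string $g=(g_i)_{t<i\leq q}$. It proposes which of the nodes $t+1,\ldots,q$ are parents of $j$, and its residual is $R=Y_j-\sum_{t<i\leq q}g_iY_i$. The candidate {\em passes} if
\begin{equation}
(R-c_t)^\tp\,\Gamma_t^{-1}(R-c_t)\leq4n.
\label{eq:test}
\end{equation}
Informally, the test asks whether $R$ could be noise plus the sum of a random subset of $Y_1,\ldots,Y_t$. The following round is repeated until all nodes are placed, or until a round accepts no node.

\begin{enumerate}
\item For each unplaced $j$, test the empty candidate at level $q$. Whenever a tested candidate at a level $t\geq1$ passes, test both of its extensions to level $t-1$.
\item If some tested candidates for $j$ pass at level $0$, select the one with the smallest $\|R\|$. Accept $j$ with this parent set, provided that $q\geq n$ or $\|R\|^2\leq3n/2$.
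\item Append all accepted nodes to the list, in the order of their original labels.
\end{enumerate}

\begin{theorem}[Fast recovery at the threshold]
\label{thm:alg}
Let $G$ be uniform on $\clG_d$. Given $n=\lceil(1+\eta)8\log d\rceil$ samples, w.h.p.\ the algorithm outputs $G$ after $d^{2+o(1)}$ arithmetic operations and comparisons on real numbers. Consequently, $\pi(G|\Xn)\to1$ in probability whenever $n\geq(1+\eta)8\log d$. Probabilities here refer to both $G$ and the data.
\end{theorem}

By Corollary~\ref{cor:est}(a), no estimator achieves a constant smaller than $8$. Until the last step of the proof, we take $n=\lceil(1+\eta)8\log d\rceil$. Lemmas~\ref{lem:layers}--\ref{lem:light} below are proved in Appendix~\ref{app:alg}.

\subsection{Layers and strings}

Let $L_1$ be the set of sources of $G$, let $L_2$ be the set of sources after $L_1$ is deleted, and so on. These {\em layers} are characterized by two properties: all edges go from earlier to later layers, and each node in $L_k$, $k\geq2$, has a parent in $L_{k-1}$. Hence, given the layers and the edges between consecutive layers, all other forward edges between layers are present independently with probability $1/2$. This is the tower decomposition of~\cite{McKay,SS}. The next estimate is a variant of~\cite[Proposition~3.2]{SS}.

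\begin{lemma}
\label{lem:layers}
W.h.p., every layer has at most $2\sqrt{\log_2d}$ nodes.
\end{lemma}

Put $h=\lceil4\sqrt{\log_2d}\rceil$, and note that $h=o(n)$ and $e^{O(h)}=d^{o(1)}$. Condition on layers that satisfy the bound of Lemma~\ref{lem:layers}. Renumber the nodes by layer, and within each layer by label. Then $G$ is strictly lower triangular, and nodes in equal or consecutive layers are fewer than $h$ positions apart. Condition also on all entries $G_{li}$ with $0<l-i\leq h$. After this,
$$\mbox{\em the entries $G_{li}$ with $l-i>h$ are independent fair bits, independent of the noise.}$$
We work under this conditional law, and all estimates are uniform in the conditioning. The matrices $\Gamma_t$ and vectors $c_t$ now refer to this numbering.

For $0\leq t<j\leq d$, a {\em $(j,t)$-string} is a binary string $g=(g_i)_{t<i<j}$. Its residual is $R=Y_j-\sum_{t<i<j}g_iY_i$, and it passes if~\eqref{eq:test} holds. It is {\em true} if $g_i=G_{ji}$ for all $t<i<j$, and {\em false} otherwise. When the list is $1,\ldots,q$, a candidate for $j$ becomes a $(j,t)$-string on setting $g_i=0$ for $q<i<j$.

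Given a $(j,t)$-string, define an integer vector $u$, supported on $\{t+1,\ldots,j\}$, and integers $w_1,\ldots,w_t$ by
\begin{equation}
u_j=1,\qquad u_i=\sum_{l>i}u_lG_{li}-g_i\quad(t<i<j),\qquad w_i=\sum_{l>t}u_lG_{li}\quad(i\leq t).
\label{eq:u}
\end{equation}
Substituting $Z_l=Y_l-\sum_iG_{li}Y_i$ into $Z(u)$ gives
\begin{equation}
R=Z(u)+\sum_{i\leq t}w_iY_i.
\label{eq:R}
\end{equation}
The true string has $u=e_j$. For a false string, the largest $s$ with $g_s\neq G_{js}$ is also the largest $s<j$ with $u_s\neq0$.

Fix an integer $m$. Call the string {\em heavy} if $u_l\neq0$ for at least $m$ indices $l>t+h$, and {\em light} otherwise. The vector $u$, and hence this property, is measurable with respect to the $\sigma$-field $\clF_t$ generated by the columns $i>t$ of $G$. The next lemma says that the test keeps true strings and removes heavy ones.

\begin{lemma}
\label{lem:test}
There is an absolute constant $m$ such that the following hold for large $d$ and all $t<j$.

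(a) The true $(j,t)$-string fails to pass with probability at most $e^{-2n/5}$.

(b) For any fixed $(j,t)$-string $g$, we have $\BBP(g\mbox{ passes}\,|\,\clF_t)\leq e^{-n}$ on the event that $g$ is heavy.
\end{lemma}

We use this $m$ from now on. The last lemma says that light strings are few, and that an error makes a string heavy within $n$ levels.

\begin{lemma}
\label{lem:light}
The number $\lambda(j,t)$ of light $(j,t)$-strings satisfies $\max_{t<j}\BBE[\lambda(j,t)]\leq d^{o(1)}$. Moreover, w.h.p., for all $t<j$, every light $(j,t)$-string agrees with $G_j$ at all of its positions $i\geq t+n$.
\end{lemma}

\subsection{Correctness and running time}

\noindent{\sc Proof of Theorem~\ref{thm:alg}.}
For each $q$ of the form $|L_1|+\cdots+|L_k|$, $k\geq0$, and each $j>q$, consider the search of Step~1 for $j$ with the list $1,\ldots,q$. We consider it whether or not the algorithm reaches that list. We claim that the following four events hold w.h.p.

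\begin{itemize}
\item[(E1)] All true strings pass.
\item[(E2)] In all these searches, every tested candidate that passes at a level $t$ is light, and it agrees with $G_j$ at all positions $t+n\leq i<j$.
\item[(E3)] For $j\leq2n$, we have $\|Z_j\|^2\leq3n/2$, and every false $(j,0)$-string has $\|R\|^2>3n/2$.
\item[(E4)] For $j>2n$, every false $(j,0)$-string that agrees with $G_j$ at all positions $i\geq n$ has $\|R\|>\|Z_j\|$.
\end{itemize}

Event (E1) follows from Lemma~\ref{lem:test}(a), since $d^2e^{-2n/5}\leq d^{-6/5}$.

For (E2), fix $q$ and $j$. Call a heavy candidate {\em new} if it is the empty candidate or if it extends a light candidate by one bit. If a heavy candidate is tested and passes, then the first heavy candidate on its branch is new and also passes. There are at most $1+2\sum_t\lambda(j,t)$ new candidates, and being new at level $t$ is an $\clF_t$-measurable event. By Lemmas~\ref{lem:test}(b) and~\ref{lem:light}, the probability that a new candidate passes is at most $d^{1+o(1)}e^{-n}\leq d^{-7+o(1)}$. A union bound over $q$ and $j$, followed by the second part of Lemma~\ref{lem:light}, gives (E2).

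For (E3) and (E4), condition on $G$, and note that $R=Z(u)$ at level $0$. The false strings in (E3) give at most $2^{2n}$ vectors $u\in\ZZ^{2n}$, each with $\|u\|^2\geq2$. So (E3) follows from Lemma~\ref{lem:sum} with $T=2n$, together with the chi-squared tail bound. In (E4), we have $u=e_j+v$, where $v=z(I-G)^{-1}\in\ZZ^n$ for some nonzero $z\in\{-1,0,1\}^n$. There are fewer than $3^n$ such $v$. By Lemma~\ref{lem:local} with $T=2n$, w.h.p.\ all the corresponding $a_{j,v}$ are less than one, which is (E4).

Assume (E1)--(E4). We show by induction that round $k+1$ accepts exactly the nodes of $L_{k+1}$, with their true parents. Suppose that the list is $1,\ldots,q$, where $q=|L_1|+\cdots+|L_k|$.

Let $j\in L_{k+1}$. All its parents are on the list, so by (E1) the true candidate reaches level $0$ and passes, with residual $Z_j$. By (E2)--(E4), it is the one selected in Step~2. If $q<n$, then $j\leq q+h\leq2n$, and (E3) gives $\|Z_j\|^2\leq3n/2$. So $j$ is accepted with its true parents.

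Now let $j$ lie in a later layer. It has a parent $p$ in the layer just before its own, so $p>q$ and $p>j-h$. Every candidate has $g_p=0$ and is therefore false at $p$. By (E2),
\begin{equation}
\mbox{no tested candidate for $j$ passes at a level }t\leq p-n.
\label{eq:die}
\end{equation}
If $p\geq n$, this includes level $0$, so $j$ is not accepted. If $p<n$, then $q<n$ and $j\leq2n$, so $j$ is not accepted because of (E3). This completes the induction.

Next we count operations. Computing all the $\Gamma_t^{-1}$ and $c_t$ takes $O(dn^3)$ operations. If the candidates are stored as a tree together with their residuals, each test takes $O(n^2)$ operations. There are at most $d^2$ tests of empty candidates, and at most two further tests for each candidate that passes. Fix $j$ and $t$. By~\eqref{eq:die}, tested candidates for $j$ can pass at level $t$ only in the round that accepts $j$, or in rounds with $t\leq q<t+n$. That is at most $n+1$ rounds, and in each of them at most $\lambda(j,t)$ candidates pass. The number of tests is thus at most
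$$d^2+2(n+1)\sum_{0\leq t<j\leq d}\lambda(j,t).$$
By Lemma~\ref{lem:light} and Markov's inequality, this is $d^{2+o(1)}$ w.h.p.

Finally, for any $n\geq(1+\eta)8\log d$, run the algorithm on the first $\lceil(1+\eta)8\log d\rceil$ samples. This estimator equals $G$ w.h.p., so Lemma~\ref{lem:bayes} gives $\BBE[\pi(G|\Xn)]\to1$.
\qed

\appendices

\section{Proofs of Lemmas~\ref{lem:sum}, \ref{lem:rows} and~\ref{lem:local}}
\label{app:sums}

\noindent{\sc Proof of Lemma~\ref{lem:sum}.}
The assumptions give $T\leq n\log_2T$. Hence $n\to\infty$ and $\log T\leq(1+o(1))\log n$, so
\begin{equation}
|V|\leq2^n\,T^{n/(2+2\eta)}\leq n^{(1+o(1))n/(2+2\eta)}.
\label{eq:V}
\end{equation}
Let $\kappa=\lfloor n/\log^2n\rfloor$. An integer vector with $\|v\|^2\leq\kappa$ has $\sum_i|v_i|\leq\kappa$, so it is a sum of $\kappa$ elements of $\{0,\pm e_1,\ldots,\pm e_T\}$. There are at most $(2T+1)^\kappa=e^{o(n)}$ such vectors. The ratio $\|Z(v)\|^2/\|v\|^2$ is chi-squared with $n$ degrees of freedom. For fixed $a\in(0,1)$, it falls below $(1-a)n$ with probability at most $e^{-a^2n/4}$. So, w.h.p., the vectors of $V$ with $\|v\|^2\leq\kappa$ contribute at most $e^{o(n)-\theta(1-a)kn}$. Choose $a$ with $\theta ka<\delta/2$.

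For the remaining vectors, use the identity $\BBE[e^{-\theta\|Z(v)\|^2}]=(1+2\theta\|v\|^2)^{-n/2}$. By~\eqref{eq:V}, their expected contribution is at most
$$|V|(2\theta\kappa)^{-n/2}\leq n^{-(\eta-o(1))n/(2+2\eta)}.$$
This decays faster than any exponential in $n$, and Markov's inequality completes the proof.
\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:rows}.}
For $j\notin F(S)$, write $M_j=\pm e_{\tau(j)}$. The map $\tau$ is injective, since $M$ is invertible. With $i=\tau(j)$, we have
$$e_j-S_j=\pm(e_i-G_i).$$
The left side has exactly one positive entry, in position $j$. So the plus sign forces $i=j$ and $S_j=G_j$, in which case we call $j$ {\em unchanged}. The minus sign forces $G_i=e_j$ and $S_j=e_i$, in which case we call $j$ {\em reversed}.

If $j$ is reversed, then it is the only parent of $\tau(j)$ in $G$. Also, $\tau(j)$ cannot be unchanged, since $S$ would then contain both $j\to\tau(j)$ and $\tau(j)\to j$. Thus $j,\tau(j),\tau(\tau(j)),\ldots$ is a directed path in $G$ that continues until it reaches $F(S)$. It must do so, because $G$ is acyclic. In particular, if $F(S)$ is empty, then all nodes are unchanged and $S=G$.

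By injectivity, exactly one maximal path of this kind ends at each $f\in F(S)$, possibly of length zero. Each node on it is the only parent in $G$ of the next, so the path is determined by $f$ and its length. There are at most $d^{|F(S)|}$ choices of lengths. The paths determine the reversed nodes and their rows, and all other nodes outside $F(S)$ are unchanged. Together with the prescribed rows, this determines $M$ and hence $S$.
\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:local}.}
We have $\sqrt{a_{j,v}}=\exp\{-\frac12\langle Z_j,Z(v)\rangle-\frac14\|Z(v)\|^2\}$. For $j>T$, the vector $Z_j$ is independent of $Z_1,\ldots,Z_T$, so
$$\BBE\Big[\sum_{j>T}\sum_{v\in V}\sqrt{a_{j,v}}\ \Big|\ Z_1,\ldots,Z_T\Big]\leq d\sum_{v\in V}e^{-\|Z(v)\|^2/8}.$$
By Lemma~\ref{lem:sum}, w.h.p.\ the right side is at most $de^{-(1/8-\delta)n}$. This tends to zero if $\delta$ is chosen with $(1-8\delta)(1+\eta)>1$. By the conditional Markov inequality, $\sum\sqrt{a_{j,v}}\to0$ in probability. The claim follows, since $\sum a_{j,v}\leq(\sum\sqrt{a_{j,v}})^2$.
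\qed

\section{Proofs of Lemmas~\ref{lem:layers}, \ref{lem:test} and~\ref{lem:light}}
\label{app:alg}

We use two published inequalities.

{\em The Littlewood--Offord--Erd\H{o}s inequality}~\cite{Erdos}. If $b_1,\ldots,b_m$ are independent fair bits and $x_1,\ldots,x_m$ are nonzero real numbers, then $\sum_ix_ib_i$ takes any given value with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\leq m^{-1/2}$.

{\em The Rudelson--Vershynin inequality}~\cite[Corollary~1.4]{RV}. There is an absolute constant $C$ with the following property. Let $\xi$ have independent real coordinates with $\sup_x\BBP(|\xi_i-x|\leq a)\leq\beta$ for all $i$, and let $\Pi$ be a fixed orthogonal projection of rank $n$. Then $\sup_y\BBP(\|\Pi\xi-y\|\leq a\sqrt n)\leq(C\beta)^n$.

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:layers}.}
Let $G$ have maximum layer size $a$, and let $L_k=\{v_1<\cdots<v_a\}$ be its first layer of that size. Adding any subset of the edges $v_i\to v_l$, $i<l$, gives $2^{a(a-1)/2}$ distinct DAGs $G'$.

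We bound the number of such $G$ that can produce a given $G'$. There are at most $d$ choices of $k$, and the first $k-1$ layers of $G$ and $G'$ coincide. Delete these layers and $v_1,\ldots,v_{i-1}$ from $G'$. Then $v_i$ is a source of what remains. All the sources lie in $L_k\cup L_{k+1}$, so there are at most $2a$ of them. Thus $v_1,\ldots,v_a$ are determined in turn by their ranks among the current sources, which gives at most $(2a)^a$ possibilities. Removing the edges inside $L_k$ then recovers $G$. By double counting,
$$\BBP\big(\max_k|L_k|=a\big)\leq d\,(2a)^a\,2^{-a(a-1)/2}.$$
The sum of these bounds over $a>2\sqrt{\log_2d}$ is at most $d^{-1+o(1)}$.
\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:test}.}
Consider the $n\times(t+n)$ matrix $Q=\Gamma_t^{-1/2}[\,Y_1\ \cdots\ Y_t\ \ I\,]$. It satisfies $QQ^\tp=I$, and it depends only on $Z_1,\ldots,Z_t$ and the first $t$ rows of $G$. Condition on these. By~\eqref{eq:R}, a string passes exactly when $\|Q\xi\|\leq2\sqrt n$, where
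$$\xi=\big(w_1-\tfrac12,\ \ldots,\ w_t-\tfrac12,\ Z(u)^\tp\big)^\tp\in\RL^{t+n}.$$

(a) For the true string, $w_i=G_{ji}$ and $Z(u)=Z_j$. At most $h$ of the entries $G_{ji}$ have been fixed by conditioning. Let $\xi'$ be $\xi$ with those coordinates set to zero, so that $\|Q\xi\|\leq\|Q\xi'\|+\sqrt h/2$. The coordinates of $\xi'$ are independent, and each is zero, uniform on $\{\pm\frac12\}$, or standard normal. Hence $\BBE[e^{\langle x,\xi'\rangle}]\leq e^{\|x\|^2/2}$ for all $x$. With an independent $\gamma\sim N(0,I)$ in $\RL^n$,
$$\BBE\big[e^{\|Q\xi'\|^2/4}\big]=\BBE\big[e^{\langle Q^\tp\gamma,\,\xi'\rangle/\sqrt2}\big]\leq\BBE\big[e^{\|\gamma\|^2/4}\big]=2^{n/2}.$$
So $\BBP(\|Q\xi'\|^2>3n)\leq2^{n/2}e^{-3n/4}\leq e^{-2n/5}$. This proves~(a), since $\sqrt{3n}+\sqrt h/2\leq2\sqrt n$ for large $d$.

(b) Condition also on $\clF_t$, which fixes $u$, and suppose that the string is heavy. Each $w_i$ is a function of the entries $(G_{li})_{l>t}$ in its own column, and $Z(u)$ is a function of $(Z_l)_{l>t}$. So the coordinates of $\xi$ are independent.

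The sum defining $w_i$ has at least $m$ terms with $u_l\neq0$ and $l>t+h\geq i+h$. In these terms $G_{li}$ is a fair bit. Since $w_i$ is an integer, the Littlewood--Offord--Erd\H{o}s inequality shows that it lies in any closed interval of length $4$ with probability at most $5/\sqrt m$. The same bound holds for the coordinates of $Z(u)$, which are normal with variance at least $m$.

Apply the Rudelson--Vershynin inequality with $a=2$ and $\Pi=Q^\tp Q$, noting that $\|\Pi\xi\|=\|Q\xi\|$. The string passes with probability at most $(5C/\sqrt m)^n$. Taking $m\geq(5eC)^2$ proves~(b).
\qed

\smallskip

\noindent{\sc Proof of Lemma~\ref{lem:light}.}
Fix $t<j$. At most $2^h$ strings agree with $G_j$ at all positions beyond $t+h$. For any other string, let $s=t+a$ be the largest position of disagreement, so that $a>h$ and $s<j$. We bound the expected number of light strings with a given $a$.

For such a string, the set $J=\{l:t+h<l<j,\ u_l\neq0\}$ has fewer than $m$ elements, the largest of which is $s$. Define the {\em record} of the string to consist of $J$, the bits $(g_l)_{l\in J}$, and the bits $g_{t+1},\ldots,g_{t+h}$. There are at most $a^m2^{m+h}$ possible records.

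Fix a record, and reveal the columns $i=j-1,j-2,\ldots,t+h+1$ of $G$ in turn. If $i\in J$, then $g_i$ is prescribed, so~\eqref{eq:u} determines $u_i$, which must be nonzero. If $i\notin J$, then $u_i=0$. This determines $g_i$ and requires
\begin{equation}
\sum_{l>i}u_lG_{li}\in\{0,1\}.
\label{eq:require}
\end{equation}
Thus at most one string has this record, and one can exist only if all these requirements are met.

Suppose that $i\notin J$, that $t+h<i<s-h$, and that all earlier requirements have been met. The coefficients in~\eqref{eq:require} are fixed by the columns already revealed, with $u_j=1$ and $u_s\neq0$. Both $G_{ji}$ and $G_{si}$ are fair bits, and $G_{ji}+u_sG_{si}$ takes at least three distinct values on their four outcomes. Whatever the other entries of column $i$ are, at least one outcome violates~\eqref{eq:require}. So~\eqref{eq:require} has conditional probability at most $3/4$.

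There are at least $a-2h-m$ such indices $i$. The expected number of light strings with the given $a$ is therefore at most
$$a^m\,2^{m+h}\,(3/4)^{a-2h-m}=e^{O(h)}\,a^m\,(3/4)^a.$$
Summing over $a$ gives $\BBE[\lambda(j,t)]\leq e^{O(h)}=d^{o(1)}$. Summing instead over $a\geq n$ and over all pairs $t<j$ gives at most
$$d^{2+o(1)}(3/4)^n\leq d^{\,2-8\log(4/3)+o(1)}.$$
This tends to zero, because $8\log(4/3)>2.3$. The second claim follows from Markov's inequality.
\qed

\end{document}
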